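# Ergodicity threshold for strongly correlated binary chains with long-range memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unbiased binary chains in which the log-odds of the next symbol equal $\beta\sum_{r\ge1}F(r)X_{t-r}$, where the memory function $F$ is positive, decreasing and summable. We find, up to a doubly logarithmic factor, the decay of $F$ that separates ergodicity from long-range order at large $\beta$. Suppose that $F$ is strictly decreasing and $F(r)=o(1/(r\ln^2r))$, as is the case for every summable power law. Then for all large $\beta$ the stationary state is unique, its pair correlator is summable, and its differential entropy satisfies $h_L-h\asymp\sum_{r>L}F^2(r)$. If instead $F(r)\ge(\ln\ln r)^{1+\eta}/(r\ln^2r)$ for some $\eta>0$ and all large $r$, then for all large $\beta$ there are at least two stationary states. Intermediate values of $\beta$ are not treated.

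## I. INTRODUCTION

A symbolic sequence with long-range correlations is often modelled by giving each past symbol a weight that depends on its distance from the present. Melnik and Usatenko [1] calculated the entropy of such additive Markov chains for weak correlations and finite memory. They found that the differential entropy $h_L$ falls below that of white noise by a multiple of $\sum_{r\le L}F^2(r)$, where $F$ is the memory function. They left three connected questions open:

- Which decay condition is needed when the memory is infinite?
- What happens when the correlations are strong?
- How can strong short-range and weak power-law correlations be combined in one model?

Strong memory requires a conditional probability that saturates. The usual choice is the logistic one, which gives the logit chain, also called the one-sided long-range Ising model [2,3]. With infinite memory, the first question about this chain is whether it has one stationary state or several.

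The state is unique at weak coupling, by the Dobrushin criterion [4]. It is unique at every coupling if the tails $\sum_{r>L}F(r)$ are square summable, by the theorem of Johansson and Öberg [5]. For $F(r)\propto r^{-\alpha}$ this means $\alpha>3/2$.

Several results make $3/2$ look like the threshold. Berger, Hoffman and Sidoravicius [6] showed that for general chains square summability cannot be replaced by summability of a higher power. Gallesco, Gallo and Takahashi [7] showed that for $\alpha\le3/2$ different pasts of the logit chain can be distinguished from its arbitrarily remote future. Also, the two-sided Ising chain orders at low temperature for $1<\alpha<2$ [8]. To our knowledge, however, the known examples of nonuniqueness for positive continuous conditional probabilities [6,9,10] are all built on a specially chosen hierarchy of scales. The strongly coupled logit chain with a smooth, slowly decaying memory function has remained unresolved.

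We prove that at strong coupling no power law produces order, and that the threshold lies at

$$F(r)\approx\frac1{r\ln^2r}.$$

For example, let $F(r)\propto1/[r\ln^b(r+1)]$. At all sufficiently strong couplings the stationary state is unique if $b>2$ and is not unique if $1<b<2$. On the ergodic side, the entropy law of Ref. [1] for the approach of $h_L$ to its limit holds up to constant factors.

The paper is arranged as follows. Section II defines the model and states the two theorems. Section III proves loss of memory, and Sec. IV derives the entropy law. Section V proves long-range order. A discussion and open questions follow, and one technical estimate is proved in the Appendix.

## II. ADDITIVE CHAINS WITH INFINITE MEMORY

We write the symbols as $X_t=\pm1$. The conditional probability function is

$$p_t=P(X_t=1\mid X_{t-1},X_{t-2},\dots)=\sigma(\beta H_t),\qquad H_t=\sum_{r\ge1}F(r)X_{t-r},\tag{1}$$

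where $\sigma(u)=1/(1+e^{-u})$. To first order in $\beta$ this is the unbiased additive chain of Ref. [1] with memory function $\beta F/2$.

Throughout, $F$ is positive and nonincreasing, and $\sum_rF(r)=1$. In particular $rF(r)\le1$. We put

$$\varepsilon(L)=\sum_{r>L}F(r).$$

A *stationary state* is a shift-invariant law that satisfies Eq. (1). For a past $x=(x_0,x_{-1},\dots)$, the symbols $P_x$ and $E_x$ refer to the chain $X_1,X_2,\dots$ that continues it. We write $\mathbf X_t=(X_t,X_{t-1},\dots)$.

We recall the standard monotone coupling (see, e.g., Ref. [3]). Take independent variables $U_t$, uniform on $[0,1]$, and set $X_t=1$ exactly when $U_t\le p_t$. Two chains driven by the same $U_t$ stay ordered if their pasts are ordered.

Let $m_n$ be the mean of $X_n$ for the all-plus past. Then $m_n$ decreases to a limit $m\ge0$. If the all-plus past is placed at time $-n$ and $n\to\infty$, the chain decreases to a stationary solution of the same recursion. We call it the *plus state*. Its mean is $m$, and its symbol $X_t$ is measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $U_s$, $s\le t$.

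Every chain lies between those started from the two constant pasts, and these two differ at time $n$ with probability $m_n$. Hence the stationary state is unique if and only if $m=0$.

For a unique stationary state, let $K(r)=E X_0X_r$. Let $h_L$ be the conditional entropy of a symbol given the $L$ preceding ones, measured in nats, and let $h=\lim h_L$.

**Theorem 1.** *Let $F$ be strictly decreasing, with $\varepsilon(L)\ln L\to0$. There is $\beta_0=\beta_0(F)$ such that for every $\beta\ge\beta_0$ the stationary state is unique. Its correlator is nonnegative and summable. Moreover, for all $n,L\ge1$,*

$$c\,\varepsilon(n)\le m_n\le\frac Cn\sum_{j=0}^{n-1}\varepsilon(j),\tag{2}$$

$$c\sum_{r>L}F^2(r)\le h_L-h\le C\sum_{r>L}F^2(r),\tag{3}$$

*where $c,C>0$ depend on $F$ and $\beta$.*

**Theorem 2.** *Let $F$ be nonincreasing, and suppose that for all large $r$*

$$F(r)\ge\frac{g(r)}{r\ln^2r},\qquad\text{where}\quad\sum_k\frac1{g(2^{2^k})}<\infty\tag{4}$$

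*and $g$ is positive and nondecreasing. Then $m\to1$ as $\beta\to\infty$. In particular, for all large $\beta$ the plus state and its sign reversal are distinct stationary states.*

Condition (4) allows $g(r)=(\ln\ln r)^{1+\eta}$ with any $\eta>0$.

Two tools will be used repeatedly. The first compares two chains. The relative entropy of two binary laws whose log-odds differ by $\eta$ is at most $\eta^2/8$. Suppose that the log-odds of two chains at step $t$ differ by at most $\eta_t$ whenever the symbols $X_1,\dots,X_{t-1}$ agree. The chain rule and Pinsker's inequality give

$$|E\Psi-E'\Psi|\le\tfrac12\Big(\sum_t\eta_t^2\Big)^{1/2}\quad\text{for }|\Psi(X_1,X_2,\dots)|\le1.\tag{5}$$

The second tool is the response of the plus state. For $s\le t$ put

$$D_s(t)=E[X_t\mid\mathbf X_{s-1},X_s=1]-E[X_t\mid\mathbf X_{s-1},X_s=-1]\in[0,2].$$

The increment of $E[X_t\mid\mathcal F_s]$ at time $s$ equals $(\mathbf 1_{X_s=1}-p_s)D_s(t)$. Since the $U_s$ are independent, $\bigcap_s\mathcal F_s$ is trivial. Therefore

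$$\operatorname{Cov}(X_0,X_r)=\sum_{s\le0}E\big[p_s(1-p_s)D_s(0)D_s(r)\big],\qquad r\ge0.\tag{6}$$

## III. LOSS OF MEMORY

In this section and the next, $F$ satisfies the hypotheses of Theorem 1 and $\beta$ is large. Constants $C$ depend only on $F$, while $c_\beta$ and $C_\beta$ may also depend on $\beta$.

As is usual for metastable systems, we compare the numbers of transitions in the two directions. The main point is to bound the relative sensitivity of the transition rate to the remote past uniformly in $\beta$.

Choose $R$ with $\varepsilon(R)\le1/4$. After $R$ symbols equal to $a$ we have $aH_t\ge1/2$. Choose $0<\delta\le1/2$ such that $F(r)-F(r+1)\ge\delta$ for $r\le R$. Call the time $t$ an *error* if $X_tH_t\le-\delta$. Given any past, an error has probability at most $e^{-\beta\delta}$.

The definition of $H_t$ gives

$$X_t(H_{t+1}-H_t)=\sum_{r\ge1}[F(r)-F(r+1)](1-X_tX_{t-r}).\tag{7}$$

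If $t$ is not an error, then $X_tH_{t+1}\ge\delta$. Indeed, either the preceding $R$ symbols all equal $X_t$, or the right-hand side of Eq. (7) is at least $2\delta$. Thus

$$X_{t+1}\ne X_t\quad\Longrightarrow\quad t\text{ or }t+1\text{ is an error}.\tag{8}$$

Put $W=\lceil e^{\beta\delta/4}\rceil$ and $q=We^{-\beta\delta}$. As $\beta\to\infty$,

$$Wq\to0,\qquad\beta\varepsilon(W)\le\frac4\delta\,\varepsilon(W)\ln W\to0.\tag{9}$$

Let $\mathcal A_\pm$ be the set of pasts whose last $W$ symbols equal $\pm1$, and let $\mathcal A=\mathcal A_+\cup\mathcal A_-$. Let $\tau$ be the first time $t\ge1$ with $\mathbf X_t\in\mathcal A$, and let $\nu$ be the number of errors in $[1,\tau]$.

By Eq. (8), any $W$ consecutive times without an error bring the chain into $\mathcal A$. So each error counted by $\nu$ occurs within $W$ steps of the previous error, or of time zero. For every past it follows that

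$$P_x(\nu\ge j)\le q^j,\qquad\tau\le(\nu+1)W,\qquad E_x\tau\le2W.\tag{10}$$

If $x\in\mathcal A$ and $\nu=0$, then $\tau=1$. Hence $\tau\le1+2W\nu$ for $x\in\mathcal A$.

For $x\in\mathcal A_+$ define

$$\lambda(x)=P_x(\mathbf X_\tau\in\mathcal A_-),\qquad v(x)=E_x\sum_{t=1}^\tau X_t,\qquad\lambda_0=\inf_{\mathcal A_+}\lambda.$$

The word consisting of $W$ minus signs shows that

$$\lambda_0\ge\sigma(-\beta)^R(1-e^{-\beta/2})^W\ge e^{-2R\beta}.$$

We measure the difference between remote pasts by

$$d(x,y)=\beta\sum_{r>W}F(r)|x_{1-r}-y_{1-r}|.$$

By Eq. (9) we may assume $d\le1$.

**Lemma 1.** *For $x,y\in\mathcal A_+$,*

$$|v(x)|\le2,\qquad|v(x)-v(y)|\le Cd(x,y),\qquad|\lambda(x)-\lambda(y)|\le C\lambda_0\,d(x,y).$$

*Proof.* The possible words $\omega=(X_1,\dots,X_\tau)$ are the same for $x$ and $y$. Fix one, and count its errors with respect to $x$. Since $F$ decreases, the two log-odds differ by at most $d=d(x,y)$ at each step.

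The derivative of $\ln\sigma(u)$ is at most $1$, and is at most $e^{-\beta/2}$ for $u\ge\beta/2$. The second bound applies whenever $X_t=X_{t-1}=\dots=X_{t-R}$. By Eq. (8) the word has at most $2\nu$ sign changes; a change at time $1$ is itself an error. So there are at most $2R\nu$ other times, and

$$\Big|\ln\frac{P_y(\omega)}{P_x(\omega)}\Big|\le d\,(2R\nu+\tau e^{-\beta/2})\le d\,[1+(2R+2)\nu].$$

Put $A=e^{2R+2}$. Since $d\le1$, we obtain

$$|P_y(\omega)-P_x(\omega)|\le e\,d\,A^\nu P_x(\omega).\tag{11}$$

Equations (9) and (10) give

$$E_x[\tau A^\nu]\le1+\sum_{j\ge1}(1+2Wj)(Aq)^j\le2.$$

Together with Eq. (11), this proves both statements about $v$.

For large $\beta$ we have $Aq\le e^{-\beta\delta/2}\le1/2$. With $J=\lceil4R/\delta\rceil$,

$$E_x[A^\nu;\mathbf X_\tau\in\mathcal A_-]\le A^J\lambda(x)+\sum_{j>J}(Aq)^j\le A^J\lambda(x)+e^{-2R\beta}\le(A^J+1)\lambda(x).$$

Thus $|\lambda(y)-\lambda(x)|\le Cd\,\lambda(x)$. Taking the infimum over $x$ shows that $\lambda\le(1+C)\lambda_0$ on $\mathcal A_+$. The last statement follows. ∎

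Define $w=v-2\lambda/\lambda_0$ on $\mathcal A_+$. Extend it by $w(-x)=-w(x)$ to $\mathcal A_-$, and by zero elsewhere. Then $w\le0$ on $\mathcal A_+$ and $w\ge0$ on $\mathcal A_-$. We claim that

$$w(x)-w(y)\le Cd(x,y)\qquad\text{whenever }x\ge y.\tag{12}$$

If both pasts lie in $\mathcal A_+$, or both lie in $\mathcal A_-$, this is Lemma 1. Otherwise the ordering forces $x\notin\mathcal A_-$ and $y\notin\mathcal A_+$, so that $w(x)\le0\le w(y)$.

Next, for every past and every $n$,

$$\Big|\sum_{t=1}^nE_xX_t-\sum_{t=0}^{n-1}E_xw(\mathbf X_t)\Big|\le4W+\frac2{\lambda_0}.\tag{13}$$

To see this, cut the trajectory at its visits to $\mathcal A$ and consider the pieces that start at times $0,\dots,n-1$. By the Markov property, the terms with $v$ add up to the expected sum of the symbols in these pieces. This differs from the first sum by an initial and a final segment, each of mean length at most $2W$. The terms with $\lambda$ count the expected number of passages from $\mathcal A_+$ to $\mathcal A_-$ minus the number of reverse passages. The two kinds alternate, so the difference is at most one in absolute value.

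Now couple chains $X\ge Y$ with pasts $x\ge y$, and put $\Delta_t=E(X_t-Y_t)\ge0$ for all $t\in\mathbb Z$. Equations (12) and (13) give

$$\sum_{t=1}^n\Delta_t\le C_\beta+C\beta\sum_{t=1}^n\sum_{r>W}F(r)\Delta_{t-r}.$$

The terms with $t-r\ge1$ contribute at most $C\beta\varepsilon(W)\sum_{t=1}^n\Delta_t$. By Eq. (9) this is at most half of the left-hand side. Hence

$$\sum_{t=1}^n(E_xX_t-E_yX_t)\le C_\beta\Big[1+\sum_{t=1}^n\sum_{s\le0}F(t-s)(x_s-y_s)\Big].\tag{14}$$

Apply this to the two constant pasts. Since $m_n$ decreases and $\varepsilon(0)=1$, we obtain the upper bound in Eq. (2). Thus $m=0$, and the stationary state is unique.

For the same two pasts, the fields $H_n$ differ by at least $2\varepsilon(n)$. Since $\sigma'$ is bounded below on $[-\beta,\beta]$, the lower bound in Eq. (2) follows.

## IV. DIFFERENTIAL ENTROPY

Apply Eq. (14) to two pasts that differ only at time zero. This gives $\sum_{t\ge s}D_s(t)\le C_\beta$ for every past. By Eq. (6) and stationarity, $K(r)\ge0$ and

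$$\sum_{r\ge0}K(r)\le C_\beta\sum_{s\le0}ED_s(0)=C_\beta\sum_{t\ge0}ED_0(t)<\infty.\tag{15}$$

Put $V=\sum_{r>L}F(r)X_{1-r}$ and $\bar p=E[p_1\mid X_0,\dots,X_{1-L}]$. The difference $h_L-h$ is the mean relative entropy of the binary law $p_1$ with respect to $\bar p$. It can only increase if $\bar p$ is replaced by another function of the last $L$ symbols. Choosing $\sigma(\beta(H_1-V))$, we find

$$h_L-h\le\frac{\beta^2}8EV^2\le\frac{\beta^2}8\sum_{r\in\mathbb Z}K(r)\sum_{r>L}F^2(r).$$

This is the upper bound in Eq. (3).

For the lower bound, note that $p_1$ and $\bar p$ both lie in $[\sigma(-\beta),\sigma(\beta)]$. Pinsker's inequality therefore gives

$$h_L-h\ge2E(p_1-\bar p)^2\ge c_\beta E(V-Z)^2,\tag{16}$$

where $Z$ is a function of the last $L$ symbols.

For $s\le0$, let $x^s$ be the past $x$ with the sign of $x_s$ reversed. Define

$$\rho_s(x)=\prod_{t=s}^0\frac{\sigma(\beta x^s_tH_t(x^s))}{\sigma(\beta x_tH_t(x))},\qquad\zeta_s=\frac{x_s(1+\rho_s)}2.$$

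Conditioning on the symbols before $s$ shows that $E[\rho_s(x)\phi(x)]=E\phi(x^s)$. So $E\zeta_sx_s=1$, and $\zeta_s$ is orthogonal to every function that does not depend on $x_s$.

We have $|\ln\rho_s|\le3\beta$. Reversing another symbol $x_{s'}$ changes $\ln\rho_s$ by at most

$$2\beta F(|s-s'|)+\beta^2\sum_{t>\max(s,s')}F(t-s)F(t-s')\le(2\beta+\beta^2)F(|s-s'|).$$

By the orthogonality just noted, $|E\zeta_s\zeta_{s'}|\le C_\beta F(|s-s'|)$ for $s\ne s'$.

Consequently $\zeta=\sum_{r>L}F(r)\zeta_{1-r}$ satisfies

$$E\zeta^2\le C_\beta\sum_{r>L}F^2(r),\qquad E[(V-Z)\zeta]=\sum_{r>L}F^2(r).$$

The Cauchy–Schwarz inequality and Eq. (16) give the lower bound in Eq. (3). Theorem 1 is proved. ∎

## V. LONG-RANGE ORDER

In this section we work in the plus state. Constants $C$ are absolute, and $\beta$ exceeds a sufficiently large absolute constant. Define the response function and the susceptibility at scale $T$ by

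$$G(n)=E[p_0(1-p_0)D_0(n)],\qquad\chi(T)=\sum_{0\le n\le T/2}G(n).$$

We first bound $\chi(T)$ and then bound the variance $1-m^2$ in terms of $G$. This plan is modelled on the infrared bound and sum rule of Fröhlich, Simon and Spencer [11], although both steps need different proofs here.

The first bound expresses the fact that a stationary chain cannot be linearly unstable. If $\chi(T)$ were too large, the long memory would amplify a statistically invisible bias into a visible one.

**Lemma 2.** *Let $T\ge e^\beta$ be an integer and let $\kappa=\beta\min\{rF(r):T\le r\le T^{20}\}$. Then*

$$\chi(T)\le\frac{72}{\kappa\ln T}.\tag{17}$$

*Proof.* Put

$$Q=T^{18},\qquad N=T^{19},\qquad u=4T^{-16},$$

and note that $\kappa\le\beta\le\ln T$. Let $X'$ agree with $X$ up to time zero. Afterwards drive it by the same $U_t$, with $u$ added to its log-odds. Then $X'\ge X$.

Divide $[1,NT]$ into consecutive blocks $I_1,\dots,I_N$ of length $T$, and set

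$$y_j=\frac1T\sum_{t\in I_j}(X'_t-X_t)\in[0,2],\qquad z_j=u+\sum_{i<j}\frac{\kappa\,y_i}{Q+j-i}.$$

*The perturbation stays small.* Equation (5) gives $Ey_j\le\frac12u\sqrt{NT}=2T^{-6}$. Also $\max_jz_j\le u+(\kappa/Q)\sum_iy_i$, and the last term has mean at most $2T^{-4}$. By Markov's inequality,

$$P\big(\max_jz_j>T^{-2}\big)\le4T^{-2}.\tag{18}$$

*Response of one block.* Condition on $\mathcal F_{(j-1)T}$ and continue $X$ through $I_j$ with a constant $z$ added to its log-odds. Let $\Phi_j(z)$ be the conditional mean of its average over $I_j$. This function is nondecreasing.

The derivative in $z$ of the log-probability of a block is $\sum_t(\mathbf 1_{X_t=1}-p_t)$, a martingale sum of variance at most $T/4$. The second derivative is $-\sum_tp_t(1-p_t)$. Hence $|\Phi_j''|\le T/2$, and $\chi_j=\Phi_j'(0)$ satisfies

$$0\le\chi_j\le\frac{\sqrt T}2,\qquad E\chi_j=\sum_{n=0}^{T-1}\Big(1-\frac nT\Big)G(n)\ge\frac{\chi(T)}2.\tag{19}$$

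For $s\in I_i$ and $t\in I_j$ with $i<j$,

$$\beta TF(t-s)\ge\beta TF((j-i+1)T)\ge\frac\kappa{Q+j-i}.$$

So the bias $u$ and the earlier blocks raise the log-odds of $X'$ by at least $z_j$ throughout $I_j$. By monotonicity, $X'$ dominates the continuation just described for every $z\le z_j$. Taylor's formula now gives

$$\bar y_j:=E[y_j\mid\mathcal F_{(j-1)T}]\ge(\chi_j-T^{-1})_+\min(z_j,T^{-2}).\tag{20}$$

*Removal of fluctuations.* Fix $j$ and put $a_i=Q/(Q+j-i)\le1$ for $i<j$. Since $e^{-s}\le1-s/2$ on $[0,1]$, successive conditioning gives

$$E\exp\sum_{i<j}a_i\Big(\frac{\bar y_i}4-\frac{y_i}2\Big)\le1.$$

Except with probability $Ne^{-T}\le T^{-2}$, we therefore have $\sum_{i<j}a_iy_i\ge\frac12\sum_{i<j}a_i\bar y_i-2T$ for every $j\le N$. Note also that $2T\kappa/Q\le u$.

Combining this with Eqs. (18) and (20), we find an event of probability at least $1-5T^{-2}$ on which, for every $j\le N$,

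$$u\le z_j\le T^{-2},\qquad z_j\ge\sum_{i<j}\frac{c_iz_i}{Q+j-i},\qquad\text{where }c_i=\frac\kappa2(\chi_i-T^{-1})_+\le T^2.\tag{21}$$

*A deterministic estimate.* We show that Eq. (21) implies

$$\bar c:=\frac1N\sum_{i=1}^Nc_i\le\frac{17}{\ln T}.\tag{22}$$

We may assume $\bar c\ge1/T$. The $c_i$ may be very uneven, so we use their cumulative sum as a new time variable. Put $S=N\bar c$. For $0<\xi\le S$, let $i(\xi)$ be the least $i$ with $c_1+\dots+c_i\ge\xi$, and let $Z(\xi)=z_{i(\xi)}$.

Take $S/2<\xi\le S$ and $Q\bar c\le\theta\le Q\bar c\sqrt T=S/\sqrt T$. Since $\theta>\max_ic_i$, we have $i(\xi-\theta)<i(\xi)$. Thus Eq. (21) gives

$$Z(\xi)\ge\int_{Q\bar c}^{Q\bar c\sqrt T}\frac{Z(\xi-\theta)\,d\theta}{Q+i(\xi)-i(\xi-\theta)}.$$

Let $\langle\cdot\rangle$ denote the average over independent $\xi$ and $\theta$ in these ranges, with $\xi$ uniform and $\theta$ of density $2/(\theta\ln T)$. By Jensen's inequality,

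$$\big\langle\ln Z(\xi)-\ln Z(\xi-\theta)\big\rangle\ge\Big\langle\ln\frac{\theta\ln T}{2[Q+i(\xi)-i(\xi-\theta)]}\Big\rangle.\tag{23}$$

For any bounded function $\phi$, the average of $\phi(\xi)-\phi(\xi-\theta)$ over $\xi$ telescopes. It is at most $(2\theta/S)(\sup\phi-\inf\phi)$.

With $\phi=\ln Z$, this bounds the left-hand side of Eq. (23) by $28\ln T/\sqrt T\le1$. With $\phi=i$, it bounds the average over $\xi$ of the square bracket by $Q+2\theta/\bar c\le3\theta/\bar c$. By concavity of the logarithm, the right-hand side is at least $\ln(\bar c\ln T/6)$. So $\bar c\ln T\le6e$, which proves Eq. (22).

On the event (21) we thus have $N^{-1}\sum_j\chi_j\le34/(\kappa\ln T)+1/T$. Off this event we use $\chi_j\le\sqrt T/2$. Taking expectations in Eq. (19),

$$\frac{\chi(T)}2\le\frac{34}{\kappa\ln T}+\frac2T\le\frac{36}{\kappa\ln T}.\qquad∎$$

We also need to know that the response is not concentrated on a few lags.

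**Lemma 3.** *For $n\ge e^{32\beta}$ we have $G(n)\le n^{-1/50}$.*

*Proof.* The Appendix shows that for all $n\ge1$,

$$\sup_x|E_xX_{n+1}-E_xX_n|\le Ce^{2\beta}n^{-1/8}.\tag{24}$$

From $n\ge e^{32\beta}$ onward, consecutive values of $G$ therefore differ by at most $\eta=Cn^{-1/16}$. So at least $G(n)/(2\eta)$ of them are at least $G(n)/2$.

Equation (6) with $r=0$ and the Cauchy–Schwarz inequality give $\sum_jG^2(j)\le1/4$. Hence $G^3(n)\le2\eta$. This proves the claim, since $\beta$ is large. ∎

For the sum rule we use Talagrand's inequality [12]. Let $f$ be a real function of finitely many independent fair bits, and let $\nabla_if$ be its change when bit $i$ is reversed. Then

$$\operatorname{Var}f\le C\sum_i\frac{\|\nabla_if\|_2^2}{\ln(e\|\nabla_if\|_2/\|\nabla_if\|_1)}.$$

Suppose $|f|\le1$ and put $\iota_i=\|\nabla_if\|_1$. Then $\|\nabla_if\|_2^2\le2\iota_i$, and $a^2/\ln(ea/\iota_i)$ increases for $a\ge\iota_i$. It follows that

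$$\operatorname{Var}f\le C\sum_i\frac{\iota_i}{\ln(2e^2/\iota_i)}.\tag{25}$$

This extends to countably many bits by conditioning on finitely many of them, which cannot increase any $\iota_i$.

**Lemma 4.** *For every $T\ge1$,*

$$1-m^2\le2\chi(T)+C\beta\sum_{n>T/2}\frac{G(n)}{\ln(1/G(n))}.\tag{26}$$

*Proof.* Let $f$ be the conditional expectation of $X_0$ given the variables $U_{-n}$ with $n>T/2$. The martingale decomposition behind Eq. (6), together with $D_s(t)\le2$, gives

$$1-m^2\le2\chi(T)+\operatorname{Var}f.$$

As in Ref. [13], we regard $f$ as a function of the binary digits of the $U_{-n}$. Condition on $\mathcal F_{-n-1}$ and write $p=p_{-n}$. Reversing digit $j$ of $U_{-n}$ preserves its distribution and moves it by $2^{-j}$. It therefore changes $X_{-n}$ with probability

$$\pi_j\le2\min(2^{-j},p,1-p).$$

Since $\min(p,1-p)\ge e^{-\beta}/2$,

$$\pi_j\le4p(1-p),\qquad\sum_j\pi_j\le C\beta\,p(1-p).$$

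If $X_{-n}$ does not change, neither does $X_0$. If it does, the two continuations are ordered, so the mean absolute change of $X_0$ is $D_{-n}(0)$. The corresponding quantities $\iota_{n,j}$ for $f$ are thus at most $E[\pi_jD_{-n}(0)]$. This gives

$$\iota_{n,j}\le4G(n),\qquad\sum_j\iota_{n,j}\le C\beta G(n).$$

Substitution in Eq. (25) proves the lemma. ∎

We can now prove Theorem 2. Let $T\ge e^{33\beta}$ be an integer such that the lower bound on $F$ in Eq. (4) holds for $r\ge T$. Put $T_k=T^{2^k}$ for $k\ge0$. At scale $T_k$ we have $\kappa\ge\beta g(T_k)/(20\ln T_k)^2$, so Lemma 2 gives

$$\chi(T_k)\le\frac{C\ln T_k}{\beta g(T_k)}.$$

For $T_{k-1}/2<n\le T_k/2$, Lemma 3 gives $\ln(1/G(n))\ge(\ln T_k)/200$. These values of $n$ contribute at most $C/g(T_k)$ to the right-hand side of Eq. (26). We arrive at

$$1-m^2\le C\Big[\frac{\ln T}{\beta g(T)}+\sum_{k\ge1}\frac1{g(T^{2^k})}\Big].\tag{27}$$

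Choose $T=2^{2^{k_0}}$, with $k_0$ the least integer for which $T\ge e^{33\beta}$. Then $\ln T\le66\beta$, and

$$1-m^2\le C\sum_{k\ge k_0}\frac1{g(2^{2^k})}.\tag{28}$$

The right-hand side tends to zero as $\beta\to\infty$. Theorem 2 is proved. ∎

## VI. DISCUSSION

For $F(r)\propto r^{-\alpha}$ with any $\alpha>1$, Theorem 1 gives uniqueness at large $\beta$ and $h_L-h\asymp L^{1-2\alpha}$. For $1<\alpha<2$ it also gives the exact order of relaxation, $m_n\asymp n^{1-\alpha}$.

By Eq. (8), sign changes in this chain have density at most $2e^{-\beta\delta}$. The chain therefore combines very strong correlations at short distances with weak long-range memory, which is the combination asked for in Ref. [1]. The strong correlations affect the prefactor of $h_L-h$ but not its exponent.

For $F(r)\propto1/[r\ln^b(r+1)]$, Theorem 1 and Eq. (28) give, at large $\beta$,

$$m=0\quad(b>2),\qquad1-m^2=O(\beta^{b-2})\quad(1<b<2).$$

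Order is possible even when every individual weight is arbitrarily small. Fix $1<b<2$ and take $F(r)\propto1/[(r+M)\ln^b(r+M)]$. For $r\ge M$ the lower bound in Eq. (4) holds with $g(r)=c_b(\ln M)^{b-1}(\ln r)^{2-b}$. If $M\ge e^{33\beta}$, Eq. (27) with $T=M$ gives

$$1-m^2\le C_b\Big(\frac1\beta+\frac1{\ln M}\Big).$$

At a fixed large $\beta$ the chain thus remains ordered as $M\to\infty$, although $\sum_r[\beta F(r)]^2\to0$. For the logit chain, a small sum of squared weights does not guarantee uniqueness.

The position of the threshold has a heuristic explanation. A reversal with waiting time $L$ requires a fluctuation whose cost is of order $\ln L$. A shift of $H_t$ by about $1/\ln L$ then changes the reversal rates by a constant factor; this is the familiar width of a sharp threshold [14]. The memory at distances beyond $L$ can supply a shift of size $\varepsilon(L)$. The relevant parameter is therefore $\varepsilon(L)\ln L$.

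## VII. CONCLUSION AND PERSPECTIVES

(i) For the unbiased logit chain with strictly decreasing memory, the boundary between uniqueness and long-range order at large $\beta$ is $F(r)=1/(r\ln^2r)$, up to a factor $(\ln\ln r)^{1+\eta}$. The square-summability condition does not locate this boundary.

(ii) Under the hypotheses of Theorem 1, the distance of the differential entropy from its limit is given by the squared memory function, Eq. (3), up to constants.

(iii) We have not proved uniqueness at every coupling. For $F\propto r^{-\alpha}$ with $1<\alpha\le3/2$, the Dobrushin criterion covers $\beta<2$ and Theorem 1 covers $\beta\ge\beta_0$. The bounded interval between them remains open.

(iv) The borderline $b=2$ also remains open, as does the question whether the doubly logarithmic factor is needed. Chains with an external bias or with sign-changing memory are outside the two theorems.

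## APPENDIX

We prove Eq. (24) by adapting the operator argument for the zero-two law [15] to infinite memory.

Let $\mathcal P$ be the transition operator on functions of the past, and let $\|\cdot\|$ be the supremum norm. Call $\psi$ a *forecast* if $\psi(x)=E_x\Psi(X_1,X_2,\dots)$ for some $|\Psi|\le1$. The operators $\mathcal P$, $(1-\mathcal P)/2$ and $\mathcal B=(1+\mathcal P)/2$ map forecasts to forecasts.

Let $x^+$ be the past $x$ followed by one plus sign. Append the same word of length $j\ge0$ to $x^+$ and to $x$. The next values of $H$ differ by

$$F(j+1)-\sum_{i\ge0}[F(j+1+i)-F(j+2+i)]\,x_{-i}\in[0,2F(j+1)].$$

Put $\gamma=e^{-3\beta}/4$. For every word $\omega$ of length $k$ it follows that

$$P_x(+\omega)\ge\sigma(-\beta)e^{-2\beta}P_x(\omega)\ge2\gamma P_x(\omega).\tag{A1}$$

By Eq. (5), every forecast also satisfies

$$|\psi(x^+\omega)-\psi(x\omega)|\le\beta\Big(\sum_{r>k}F^2(r)\Big)^{1/2}\le\frac\beta{\sqrt k}.\tag{A2}$$

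Define $\mathcal S\psi(x)=\sum_{|\omega|=k}P_x(\omega)\psi(x^+\omega)$, and write

$$\mathcal P^{k+1}=\gamma(\mathcal P^{k+1}+\mathcal S)+[(1-\gamma)\mathcal P^{k+1}-\gamma\mathcal S].$$

By Eq. (A1), the square bracket is a positive kernel of total mass $1-2\gamma$. By Eq. (A2), $\|\mathcal S\psi-\mathcal P^k\psi\|\le\beta/\sqrt k$. Since $\gamma\beta\le1$, every forecast obeys

$$\|\mathcal P^{k+1}\psi\|\le2\gamma\|\mathcal B\psi\|+(1-2\gamma)\|\psi\|+k^{-1/2}.\tag{A3}$$

Take $\psi=(1-\mathcal P)\psi_0/2$, where $\psi_0(x)=E_xX_1$. The binomial expansion gives

$$\|\mathcal B^j\psi\|\le2^{-j}\max_i\binom ji\le(j+1)^{-1/2}.$$

Iterate Eq. (A3) $\ell$ times. If $Y$ is binomial with parameters $\ell$ and $2\gamma$, then

$$\|\mathcal P^{\ell(k+1)}\psi\|\le E(1+Y)^{-1/2}+\ell k^{-1/2}\le(2\gamma\ell)^{-1/2}+\ell k^{-1/2}.$$

The last step uses $E(1+Y)^{-1}\le1/(2\gamma\ell)$.

For $n\ge3$, take the largest $\ell$ with $\ell(\ell^3+1)\le n-1$, and put $k=\ell^3$. Since $\mathcal P$ is a contraction,

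$$\sup_x|E_xX_{n+1}-E_xX_n|=2\|\mathcal P^{n-1}\psi\|\le Ce^{2\beta}n^{-1/8}.$$

For $n=1,2$ the bound is trivial. ∎
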